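\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\title[Stopping games with many players]{Pure approximate equilibria of stopping games with many players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $N$-player non-zero-sum stopping games in discrete time with a finite horizon. The players share a filtration, act simultaneously and see all earlier stops, and each payoff may depend on all $N$ stopping dates. Suppose that altering the set of stopped players at any $d$ dates moves every payoff by at most $d\delta$. We prove that there is an $\eps$-Nash equilibrium in pure strategies with $\eps=O(\delta\log^2N)$, uniformly in the horizon and the filtration, and that some such games require an error of order $\delta\log N$. The upper bound extends to games in which each player makes a bounded number of irreversible moves. In contrast, the error can be of order $\delta N/\log N$ if each payoff is Lipschitz only in the player's own stopping date, and of order $\delta N$ if subgame perfection is required.
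\end{abstract}

\maketitle

\section{Introduction}

A Dynkin game ends at the first stop. The general existence theorems for such games use randomized strategies \cite{SS,SST}, and pure equilibria have been obtained under order conditions on the payoffs, see e.g.\ \cite{HHM}. Zhou \cite{Z1,Z2,Z3} studied non-zero-sum games that go on until everybody has stopped, and in which the players react to the stops that they observe. For two players in discrete time, \cite{Z1} obtains a pure Nash equilibrium if the players act one after the other at each date. If they act simultaneously, randomization may be necessary. The last section of \cite{Z1} suggests that this distinction should fade when the payoffs are continuous in the stopping times. In continuous time, with uniformly continuous payoffs on a countable probability space, pure $\eps$-Nash equilibria are constructed in \cite{Z2} for two players and in \cite{Z3} for any fixed number of players.

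This leaves the question of how short a period has to be before simultaneity stops mattering. If the $N$ players are made to take turns, each of them waits up to $N-1$ periods for her turn. That argument says nothing about a market with more firms than decision dates.

In this paper we show that a waiting time of order $\log^2N$ is enough. On a filtered probability space $(\Omega,\cF,(\cF_t)_{t=0,\dotsc,T},\PP)$, we consider the game
\[
u^i=\E\left[U^i(t_1,\dotsc,t_N)\right],\qquad i=1,\dotsc,N,
\]
where $t_j$ is the date at which player $j$ stops, the players act simultaneously, and $U^i$ is integrable. We assume that if two outcomes have the same set of stopped players at all but $d$ dates, then their payoffs differ by at most $d\delta$. Our main result, Theorem~\ref{t:main}, gives an $\eps$-Nash equilibrium in pure strategies with
\[
\eps=15\,\delta\,(\log_2N+6)^2 .
\]
No symmetry, anonymity or order condition is imposed, and one player may have a large effect on all the others. For instance, the theorem applies to entry games in which the profit of a firm in one period is an arbitrary random function of the set of entrants with values in $[0,\delta]$. We prove it for games in which each player makes up to $M$ irreversible moves, with an error that is linear in $M$.

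The first part of the paper is combinatorial. Suppose that every player wants to stop unless the set of other players who have stopped belongs to some increasing family. We ask for the number $\kappa(N)$ of rounds that may be needed to satisfy everybody, if nobody may regret her stop at the end of the round in which she makes it. Using an inequality between partition functions, we prove
\[
(1-o(1))\log_2N\leq\kappa(N)\leq3(\log_2N+6)^2 .
\]

In the second part we show that $\kappa(N)$ governs the game. The worst-case error of a pure equilibrium, over all horizons, filtrations and payoffs as above, lies between $(\kappa(N)-1)\delta/2$ and $5\kappa(N)\delta$. In particular, there is no bound that is independent of $N$. We do not determine the exact order of $\kappa(N)$. Two further examples show that no polylogarithmic bound holds if the Lipschitz condition is imposed only on a player's own stopping date, or if the equilibrium is required to be subgame perfect.

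Our equilibrium consists of a main path, along which the max-min value of every player is a submartingale, together with punishments taken from zero-sum games. This scheme goes back to Mertens and Neyman (see \cite{Me}), and versions of it are used in \cite{Z1,Z2,Z3}. The new ingredients are the bound on $\kappa(N)$ and its use to let many players move at the same date. Games with irreversible moves are also known as monotone games \cite{Ga}. Azrieli and Shmaya \cite{AS} find pure approximate equilibria in normal-form games in which each opponent has a small influence on a player's payoff. Here it is each date that has a small influence. Doraszelski and Escobar \cite{DE} show that the order of moves becomes irrelevant for Markov perfect equilibria as periods get short, in separable games with noisy transitions.

Section~\ref{s:rounds} contains the bounds on $\kappa(N)$. Section~\ref{s:game} introduces the game and proves the existence theorem. Section~\ref{s:lower} gives the lower bounds for games, and Section~\ref{s:comp} compares our results with those of \cite{Z1,Z2,Z3}.

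\section{Stopping in few rounds}\label{s:rounds}

This section deals with the scheduling problem behind our equilibrium. Its main result is Theorem~\ref{t:kappa}. Throughout the paper $I:=\{1,\dotsc,N\}$ is the set of players, and $\log$ is the natural logarithm.

\begin{definition}
A \emph{cover system} assigns to each $i\in I$ a family $\cC_i$ of subsets of $I\setminus\{i\}$, possibly empty, which is closed under taking supersets within $I\setminus\{i\}$. A set $S\subset I$ \emph{covers} $i$ if $S\setminus\{i\}\in\cC_i$.
\end{definition}

One should read ``$S$ covers $i$'' as ``once the other players in $S$ have stopped, player $i$ is content to wait''. Whether $S$ covers $i$ does not depend on whether $i\in S$.

\begin{definition}
A set $B\subset I\setminus A$ is \emph{admissible after} $A\subset I$ if no member of $B$ is covered by $A\cup B$. A \emph{schedule} of length $k$ is a sequence of possibly empty sets $B_1,\dotsc,B_k$, called rounds, such that each $B_q$ is admissible after $B_1\cup\dotsb\cup B_{q-1}$. It is \emph{complete} if $B_1\cup\dotsb\cup B_k$ covers every player that it does not contain. We denote by $\kappa(N)$ the least $k$ such that every cover system on $I$ has a complete schedule of length $k$.
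\end{definition}

Adding one uncovered player per round shows that $\kappa(N)\leq N$.

\begin{theorem}\label{t:kappa}
For all $N$,
\[
\kappa(N)\leq3(\log_2N+6)^2 .
\]
For all sufficiently large $N$, we have $\kappa(N)>\log_2N-3\log_2\log_2N$.
\end{theorem}

\begin{remark}
A digraph on $I$ defines a cover system, in which $S$ covers $i$ if there is an arc from $S\setminus\{i\}$ to $i$. A complete schedule of length one is then a kernel of the digraph, which need not exist. Every digraph has an independent set that contains or dominates at least half of the vertices \cite[Lemma 4.2(b)]{Sp}, so $\lfloor\log_2N\rfloor+1$ rounds suffice for these systems. The proof of that fact compares in-degrees with out-degrees. In a general cover system conflicts can involve any number of players, and we count admissible sets instead.
\end{remark}

Fix a cover system. For $A\subset I$, let $W(A)$ be the set of players who are neither in $A$ nor covered by $A$. For $\lambda>0$, define the hard-core partition function and its normalized logarithm by
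\[
Z_A(\lambda):=\sum_{B\text{ admissible after }A}\lambda^{|B|}
\qquad\text{and}\qquad
\phi_A(\lambda):=\frac{\log Z_A(\lambda)}{\lambda}.
\]
If $B$ is admissible after $A$, then every subset of $B$ is admissible after every subset of $A$. Hence $Z_A(\lambda)$ and $\phi_A(\lambda)$ are non-increasing in $A$, as is $W(A)$. Every set that is admissible after $A$ lies in $W(A)$, and the empty set and all singletons in $W(A)$ are admissible after $A$. Thus
\begin{equation}\label{e:Z}
1+\lambda|W(A)|\leq Z_A(\lambda)\leq(1+\lambda)^{|W(A)|}.
\end{equation}

Let $\mathcal D(A)$ be the set of pairs $(B,C)$ such that $B$ is admissible after $A$ and $C$ is admissible after $A\cup B$. The largest progress that two rounds can make is
\[
g(A):=\max_{(B,C)\in\mathcal D(A)}\big|W(A)\setminus W(A\cup B\cup C)\big|.
\]
By \eqref{e:Z}, $\phi_A(\lambda)$ is a small fraction of $|W(A)|$ for large $\lambda$, and is close to $|W(A)|$ for small $\lambda$. The next lemma says that when $g(A)$ is small, one round carries an upper bound on $\phi$ from $2\lambda$ down to $\lambda$.

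\begin{lemma}\label{l:key}
For any $A\subset I$ and $\lambda>0$, there is a set $B$ that is admissible after $A$ and satisfies
\[
\phi_{A\cup B}(\lambda)\leq\phi_A(2\lambda)+g(A).
\]
\end{lemma}

\begin{proof}
For $(B,C)\in\mathcal D(A)$, let $J(B,C)$ be the set of members of $B$ that are covered by $A\cup B\cup C$. Consider the polynomial
\[
Q(\theta):=\sum_{(B,C)\in\mathcal D(A)}\lambda^{|B|+|C|}\,\theta^{|J(B,C)|},\qquad0\leq\theta\leq1.
\]
The pairs with $J(B,C)=\emptyset$ are exactly the ordered partitions, into two possibly empty parts, of the sets that are admissible after $A$. Both parts of such a partition are admissible after $A$. Therefore
\begin{equation}\label{e:Q0}
Q(0)=Z_A(2\lambda)\leq Z_A(\lambda)^2 .
\end{equation}
On the other hand, summing over $C$ first gives
\begin{equation}\label{e:Q1}
Q(1)=\sum_B\lambda^{|B|}Z_{A\cup B}(\lambda)\geq Z_A(\lambda)\min_BZ_{A\cup B}(\lambda),
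\end{equation}
where $B$ ranges over the sets that are admissible after $A$.

We now compare $Q(1)$ with $Q(0)$. For $0<\theta\leq1$,
\[
Q'(\theta)=\sum_{(B,C)\in\mathcal D(A)}\ \sum_{j\in J(B,C)}\lambda^{|B|+|C|}\,\theta^{|J(B,C)|-1}.
\]
Take a triple $(B,C,j)$ from this sum and put $B':=B\setminus\{j\}$. Then $(B',C)\in\mathcal D(A)$ and $J(B',C)\subset J(B,C)\setminus\{j\}$. As $\theta\leq1$, the term of $(B,C,j)$ is at most
\[
\lambda\cdot\lambda^{|B'|+|C|}\,\theta^{|J(B',C)|}.
\]
Moreover, $j\in B\subset W(A)$, and $j$ is covered by $A\cup B'\cup C$. Hence $j\in W(A)\setminus W(A\cup B'\cup C)$, and so each pair $(B',C)$ comes from at most $g(A)$ triples. It follows that $Q'(\theta)\leq\lambda g(A)Q(\theta)$, and thus $Q(1)\leq e^{\lambda g(A)}Q(0)$. Together with \eqref{e:Q0} and \eqref{e:Q1}, this yields
\[
\min_BZ_{A\cup B}(\lambda)\leq e^{\lambda g(A)}\frac{Z_A(2\lambda)}{Z_A(\lambda)}\leq e^{\lambda g(A)}Z_A(2\lambda)^{1/2}.
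\]
It remains to take logarithms and divide by $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:kappa}]
\textbf{Part 1}: the upper bound. We build a schedule round by round, and write $A$ for the union of the rounds chosen so far. Let $n=2^\ell$ for an integer $\ell\geq0$. We claim that if $|W(A)|\leq n$, then at most $6\ell+25$ further rounds lead to $|W(A)|\leq n/2$.

Put
\[
\gamma:=\frac{n}{5(\ell+4)}\qquad\text{and}\qquad\lambda_s:=2^{4-s}.
\]
We keep a counter $s$, initially $0$, and maintain the inequality
\begin{equation}\label{e:inv}
\phi_A(\lambda_s)\leq\frac n5+s\gamma .
\end{equation}
It holds at the start by \eqref{e:Z}, because $(\log17)/16<1/5$. As long as $|W(A)|>n/2$, we make one of the following two steps.

\textbf{Case 1}: $g(A)>\gamma$. Append two rounds that attain $g(A)$, and leave $s$ unchanged. Since $\phi_A$ is non-increasing in $A$, \eqref{e:inv} is preserved.

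\textbf{Case 2}: $g(A)\leq\gamma$. Append the round given by Lemma~\ref{l:key} for $\lambda=\lambda_{s+1}$, and increase $s$ by one. By that lemma, \eqref{e:inv} is preserved.

If $s$ reaches $\ell+4$, then $\lambda_s=1/n$, and \eqref{e:Z} and \eqref{e:inv} give
\[
\log\Big(1+\frac{|W(A)|}{n}\Big)\leq\frac25<\log\frac32,
\]
so the procedure ends. Hence Case 2 occurs at most $\ell+4$ times. Each occurrence of Case 1 removes more than $\gamma$ players from $W(A)$, and $|W(A)|>n/2$ before the last of them. If there are $K$ occurrences, then $(K-1)\gamma<n/2$, and so $2K\leq5\ell+21$. In total we have used at most $6\ell+25$ rounds, which proves the claim.

Apply the claim for $\ell=\ell_0,\ell_0-1,\dotsc,0$, where $\ell_0:=\lceil\log_2N\rceil$. At the end $W(A)$ is empty, so the schedule is complete. Its length is at most
\[
\sum_{\ell=0}^{\ell_0}(6\ell+25)=3\ell_0^2+28\ell_0+25\leq3(\ell_0+5)^2\leq3(\log_2N+6)^2 .
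\]

\textbf{Part 2}: the lower bound. We use Erd\H os's argument for random tournaments \cite{Er}. In the cover system of a tournament, an admissible set has at most one member. A complete schedule of length $s$ therefore yields a dominating set with $s$ vertices. In a uniformly random tournament on $I$, the expected number of such sets is
\[
\binom Ns(1-2^{-s})^{N-s}\leq\exp\left(s\log N-(N-s)2^{-s}\right).
\]
For $s=\lfloor\log_2N-3\log_2\log_2N\rfloor$ and large $N$ this is less than one. Hence $\kappa(N)\geq s+1$.
\end{proof}

\section{Stopping games where many players act simultaneously}\label{s:game}

We now turn to the game and to our main result, Theorem~\ref{t:main}. We allow several irreversible moves per player, since this needs no change in the proof.

Let $(\Omega,\cF,(\cF_t)_{t=0,\dotsc,T},\PP)$ be any filtered probability space, with $T<\infty$. Player $i$ has a finite partially ordered set $P^i$ of \emph{positions}, with least element $0$. We say that the game has \emph{at most $M$ moves per player} if every chain in every $P^i$ has at most $M+1$ elements. The set $P:=\prod_{i\in I}P^i$ carries the product order.

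Decisions are made at the dates $0,\dotsc,T-1$. For $t\leq T$, let $H_t$ be the set of \emph{histories} $h=(x_0,\dotsc,x_{t-1})$ with $x_0\leq\dotsb\leq x_{t-1}$ in $P$. We write $e(h)=(e^i(h))_{i\in I}$ for the last entry of $h$, with $e(h)=0$ if $h$ is empty. For two histories of equal length, $d(h,h')$ is the number of dates at which they differ.

\begin{definition}
A \emph{pure strategy} $\rho^i$ of player $i$ assigns to each $t<T$ and $h\in H_t$ an $\cF_t$-measurable random position $\rho^i_t(h)\in P^i$ with $\rho^i_t(h)\geq e^i(h)$.
\end{definition}

A profile $\rho=(\rho^1,\dotsc,\rho^N)$ generates a random path $x^\rho\in H_T$ through the recursion $x^i_t=\rho^i_t(x_0,\dotsc,x_{t-1})$. For $i\in I$ and $x\in H_T$, let $U^i(x)$ be an integrable $\cF_T$-measurable random variable. Player $i$ wants to maximize
\begin{equation}\label{e:game}
u^i(\rho):=\E\left[U^i(x^\rho)\right].
\end{equation}

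A \emph{stopping game} is the case in which $P^i=\{0,1\}$ for all $i$, so that $M=1$. A path is then identified with the vector $(t_1,\dotsc,t_N)$, where $t_i$ is the first date with $x^i_t=1$, and $t_i=T$ if there is no such date. For $N=2$ this includes the game of \cite[Section 2]{Z1}, and our pure strategies correspond to the strategies of type A there.

\begin{definition}
A profile $\rho$ of pure strategies is a \emph{pure $\eps$-Nash equilibrium} if $u^i(\tau^i,\rho^{-i})\leq u^i(\rho)+\eps$ for every $i\in I$ and every pure strategy $\tau^i$ of player $i$.
\end{definition}

A deviation that uses private randomization cannot gain more than $\eps$ either, as one sees by conditioning on the randomization.

\begin{definition}
The game \eqref{e:game} is \emph{$\delta$-Lipschitz in time} if
\begin{equation}\label{e:lip}
|U^i(x)-U^i(x')|\leq\delta\,d(x,x')\quad\text{a.s.},\qquad i\in I,\quad x,x'\in H_T.
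\end{equation}
\end{definition}

\begin{remark}\label{r:ex}
Condition \eqref{e:lip} holds in each of the following cases.
\begin{itemize}
\item[(a)] The game is a stopping game, and
\[
|U^i(t_1,\dotsc,t_N)-U^i(t_1',\dotsc,t_N')|\leq\delta\max_j|t_j-t_j'|.
\]
\item[(b)] $U^i(x)=\sum_{t<T}f^i_t(x_t)$, where each $f^i_t$ is a random function on $P$ whose oscillation is at most $\delta$.
\end{itemize}
For a sum of payoffs of the two kinds, such as a running profit minus a discounted entry cost, the constants add.
\end{remark}

\begin{theorem}\label{t:main}
Suppose that the game \eqref{e:game} is $\delta$-Lipschitz in time and has at most $M$ moves per player. Then it has a pure $\eps$-Nash equilibrium with
\[
\eps=(4M+1)\,\kappa(N)\,\delta\leq3(4M+1)(\log_2N+6)^2\,\delta .
\]
In particular, for a stopping game one can take $\eps=5\kappa(N)\delta$.
\end{theorem}

\begin{remark}
Linear growth in $M$ cannot be avoided. Let $N=2$, $T=M$ and $P^1=P^2=\{0,\dotsc,M\}$. Give $\delta$ to player 1 at each date at which $x^1_t+x^2_t$ is even, and to player 2 at each other date. Against a pure strategy either player can win at all dates, so in any pure profile one of them can gain at least $M\delta/2$.
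\end{remark}

Section~\ref{s:zero} cuts time into blocks of $\kappa(N)$ dates, and uses auxiliary zero-sum games to choose a schedule for each block. Section~\ref{s:proof} builds the equilibrium from these schedules.

\subsection{Zero-sum games on blocks}\label{s:zero}
Put $k:=\kappa(N)$ and $\eta:=k\delta$. We may assume that $T=Lk$ for an integer $L$. Indeed, we can append dates that the payoffs ignore, and an $\eps$-Nash equilibrium of the longer game restricts to one of the original game. For $n=0,\dotsc,L-1$, \emph{block $n$} consists of the dates $nk,\dotsc,nk+k-1$. We write $\E_n[\cdot]:=\E[\cdot|\cF_{nk}]$.

For $n<L$ and $h\in H_{nk}$, let $\Pi(h)$ be the set of sequences $\pi=(\pi_1,\dotsc,\pi_k)$ in $P$ with $e(h)\leq\pi_1\leq\dotsb\leq\pi_k$. The concatenation $h\pi$ belongs to $H_{(n+1)k}$. Set $w^i(x):=U^i(x)$ for $x\in H_T$, and define backward, for $h\in H_{nk}$,
\begin{equation}\label{e:w}
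y^i(h,\pi):=\E_n\left[w^i(h\pi)\right],\qquad
w^i(h):=\max_{a\geq e^i(h)}\ \min_{\pi\in\Pi(h):\ \pi^i_k=a}\ y^i(h,\pi).
\end{equation}
Let $a^i(h)\in P^i$ be a maximizer. Thus $w^i$ is the value of a zero-sum game in which, at the start of each block, player $i$ announces her position at the end of the block, and an opponent then chooses everything else in the block.

We fix versions of these finitely many random variables. Every choice below is made from a finite set, and we take the first eligible element in a fixed enumeration, so that the choices are measurable. If $h$ and $\pi$ are random and $\cF_{nk}$-measurable, then still $y^i(h,\pi)=\E_n[w^i(h\pi)]$. Inequalities between random variables are meant almost surely.

\begin{lemma}\label{l:mono}
Let $n\leq L$, $h,h'\in H_{nk}$ and $i\in I$.
\begin{itemize}
\item[(a)] If $e(h)=e(h')$, then $|w^i(h)-w^i(h')|\leq\delta\,d(h,h')$.
\item[(b)] If $e^i(h)\leq e^i(h')$, and $e^j(h)\geq e^j(h')$ for all $j\neq i$, then
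\[
w^i(h)\geq w^i(h')-\delta\,d(h,h')-\eta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $n=L$ both statements follow from \eqref{e:lip}. Statement (a) then follows by backward induction, since $\Pi(h)=\Pi(h')$ and $d(h\pi,h'\pi)=d(h,h')$.

For (b), let $n<L$ and $a\geq e^i(h')$. Then also $a\geq e^i(h)$. Given $\pi\in\Pi(h)$ with $\pi^i_k=a$, the constant sequence $\pi':=(\pi_k,\dotsc,\pi_k)$ belongs to $\Pi(h')$. The histories $h\pi$ and $h'\pi'$ have the same last entry, so (a) gives
\[
y^i(h,\pi)\geq y^i(h',\pi')-\delta\,d(h,h')-\eta .
\]
Now minimize over $\pi$ and then maximize over $a$.
\end{proof}

Next we attach a cover system to each $h\in H_{nk}$, $n<L$, and each $\omega\in\Omega$.

\begin{definition}\label{d:threat}
Let $i\in I$ and $S\subset I$. A sequence $\pi\in\Pi(h)$ is a \emph{threat to $i$ after $S$} if
\[
\pi^i_k=e^i(h),\qquad\pi^j_k=a^j(h)\ \text{ for all }j\in S\setminus\{i\},\qquad y^i(h,\pi)<w^i(h).
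\]
We declare that $S$ covers $i$ if there is no threat to $i$ after $S$.
\end{definition}

This notion depends only on $S\setminus\{i\}$, and a threat after $S$ is also a threat after every subset of $S$. So we have defined a cover system. Choose a complete schedule $B_1(h),\dotsc,B_k(h)$ for it, and put $S_q(h):=B_1(h)\cup\dotsb\cup B_q(h)$. The \emph{plan} $\sigma(h)\in\Pi(h)$ is given by
\[
\sigma^j_q(h):=\begin{cases}a^j(h),&\text{if }j\in S_q(h),\\ e^j(h),&\text{otherwise},\end{cases}\qquad q=1,\dotsc,k.
\]
If $i\in B_q(h)$, then $S_q(h)$ does not cover $i$, and we choose a threat $\psi(h,i)$ to $i$ after $S_q(h)$. All these objects are $\cF_{nk}$-measurable.

The plan and the threats ignore the information that arrives during the block. In some scenarios a threat may therefore turn out to be better for its target than the plan. We measure this by
\[
\Delta^i(h):=\big(w^i(h\,\psi(h,i))-w^i(h\,\sigma(h))\big)^+\quad\text{on }\{i\in S_k(h)\},
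\]
and we set $\Delta^i(h):=0$ elsewhere.

\begin{proposition}\label{p:plan}
For $n<L$, $h\in H_{nk}$ and $i\in I$, the following hold.
\begin{itemize}
\item[(a)] If $i\in S_k(h)$, then $a^i(h)>e^i(h)$.
\item[(b)] $\E_n[w^i(h\,\sigma(h))]\geq w^i(h)$.
\item[(c)] $\E_n[\Delta^i(h)]\leq2\eta\,1_{\{i\in S_k(h)\}}$.
\end{itemize}
\end{proposition}

\begin{proof}
By the choice of $a^i(h)$,
\begin{equation}\label{e:a}
y^i(h,\pi)\geq w^i(h)\quad\text{for all }\pi\in\Pi(h)\text{ with }\pi^i_k=a^i(h).
\end{equation}
If $a^i(h)=e^i(h)$, then by \eqref{e:a} there is no threat to $i$ after any set. So $i$ belongs to no round, which proves (a).

On $\{i\in S_k(h)\}$, (b) is an instance of \eqref{e:a}. On the complement, $S_k(h)$ covers $i$ because the schedule is complete. Hence $\sigma(h)$ is not a threat to $i$ after $S_k(h)$. It satisfies the first two conditions of Definition~\ref{d:threat}, so it violates the third, and this is (b).

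For (c), we work on the $\cF_{nk}$-measurable event $\{i\in S_k(h)\}$. Let $\pi^\circ\in\Pi(h)$ be the constant sequence in which player $i$ is at $a^i(h)$ and every $j\neq i$ is at $e^j(h)$. Put $\xi:=w^i(h\pi^\circ)-2\eta$. Lemma~\ref{l:mono}(b), with $h\pi^\circ$ in the role of $h'$, shows that
\[
w^i(h\,\sigma(h))\geq\xi\qquad\text{and}\qquad w^i(h\,\psi(h,i))\geq\xi .
\]
Consequently $\Delta^i(h)\leq w^i(h\,\psi(h,i))-\xi$, and
\[
\E_n[\Delta^i(h)]\leq y^i(h,\psi(h,i))-y^i(h,\pi^\circ)+2\eta\leq2\eta .
\]
The last step uses $y^i(h,\psi(h,i))<w^i(h)\leq y^i(h,\pi^\circ)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{s:proof}
Let $h^*_0$ be the empty history, let $h^*_{n+1}:=h^*_n\,\sigma(h^*_n)$, and put $x^*:=h^*_L$. The part of $x^*$ in block $n$ is $\cF_{nk}$-measurable. By Proposition~\ref{p:plan}(b), the process $(w^i(h^*_n))_{n\leq L}$ is a submartingale for $(\cF_{nk})_{n\leq L}$. Hence
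\begin{equation}\label{e:sub}
w^i(h^*_n)\leq\E_n[U^i(x^*)],\qquad n=0,\dotsc,L.
\end{equation}
By Proposition~\ref{p:plan}(a), there are at most $M$ values of $n$ with $i\in S_k(h^*_n)$. Thus Proposition~\ref{p:plan}(c) gives
\begin{equation}\label{e:Delta}
\sum_{n<L}\E[\Delta^i(h^*_n)]\leq2M\eta .
\end{equation}

We now define a profile $\rho^*$. Each player follows $x^*$ as long as everybody has done so. Suppose that the first departure from $x^*$ takes place in block $n$. Let $i$ be the player who departs, or the one with the smallest index if there are several, and write $h:=h^*_n$. We say that $i$ \emph{defaults} if $i\in B_q(h)$ for some $q$, and her position at the $q$-th date of the block is not $\geq a^i(h)$. For $m\geq n$, let $b_m$ be her actual position just before date $mk$, so that $b_n=e^i(h)$. The players $j\neq i$ proceed as follows.

\begin{itemize}
\item[(i)] They go on following $x^*$ until the end of block $n$, with one exception. If $i$ defaults at the $q$-th date of the block, then for the rest of the block they keep the positions that they hold at that date.
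\item[(ii)] At the end of block $n$, they form the fictitious history
\[
\hat h_{n+1}:=\begin{cases}h\,\psi(h,i),&\text{if $i$ has defaulted},\\ h\,\sigma(h),&\text{otherwise}.\end{cases}
\]
\item[(iii)] At the start of each block $m>n$, they choose $\pi$ to minimize $y^i(\hat h_m,\pi)$ among all $\pi\in\Pi(\hat h_m)$ with $\pi^i_k=b_m$. Each $j\neq i$ plays $\pi^j_1,\dotsc,\pi^j_k$ in block $m$, and $\hat h_{m+1}:=\hat h_m\pi$.
\end{itemize}
Wherever these rules give a player no instruction, or an infeasible one, she keeps her position. The instruction for date $t$ depends only on $\cF_t$ and on the play before $t$, so $\rho^*$ is a profile of pure strategies. It generates the path $x^*$.

\begin{proposition}
The profile $\rho^*$ is a pure $(4M+1)\eta$-Nash equilibrium. Together with Theorem~\ref{t:kappa}, this proves Theorem~\ref{t:main}.
\end{proposition}

\begin{proof}
Let player $i$ use an arbitrary pure strategy while the others use $\rho^*$, and let $x$ be the resulting path. Let $D_n$ be the event that $x$ first differs from $x^*$ in block $n$. Then $D_n\in\cF_{(n+1)k}$, and $x=x^*$ outside $\bigcup_nD_n$. In Parts 1 and 2 we work on $D_n$, with $h=h^*_n$.

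\textbf{Part 1}: rule (iii) can be carried out. It suffices to show, for $n<m\leq L$, that
\begin{equation}\label{e:feas}
b_{m-1}\leq e^i(\hat h_m)\leq b_m\qquad\text{and}\qquad e^j(\hat h_m)\geq x^j_{mk-1}\quad\text{for }j\neq i.
\end{equation}
Indeed, for $m<L$ the minimum in (iii) is then taken over a non-empty set, and no player is asked to move down. We first let $m=n+1$ and distinguish two cases.

\textbf{Case 1.1}: player $i$ defaults, and $i\in B_q(h)$. Then $e^i(\hat h_{n+1})=e^i(h)=b_n$. A player $j\in S_q(h)\setminus\{i\}$ ends the block at $a^j(h)$. This equals $e^j(\hat h_{n+1})$, because $\psi(h,i)$ is a threat after $S_q(h)$. Any other $j\neq i$ ends the block at $e^j(h)\leq e^j(\hat h_{n+1})$.

\textbf{Case 1.2}: player $i$ does not default. Then every $j\neq i$ ends the block at $e^j(\hat h_{n+1})$. If $i\notin S_k(h)$, then $e^i(\hat h_{n+1})=b_n$. If $i\in S_k(h)$, then $e^i(\hat h_{n+1})=a^i(h)\geq b_n$, and $a^i(h)\leq b_{n+1}$ because there was no default.

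If \eqref{e:feas} holds for some $m<L$, then (iii) gives $e^i(\hat h_{m+1})=b_m$ and $e^j(\hat h_{m+1})=x^j_{(m+1)k-1}$ for $j\neq i$. So \eqref{e:feas} follows by induction.

\textbf{Part 2}: the fictitious path $\hat x:=\hat h_L$ is close to $x$. The two paths agree before block $n$. In a block $m>n$, their coordinates $j\neq i$ agree. By \eqref{e:feas} and (iii), the $i$-th coordinates of both paths lie between $b_{m-1}$ and $b_{m+1}$ throughout block $m$. Player $i$ changes her position at most $M$ times, so $b_{m-1}\neq b_{m+1}$ for at most $2M$ values of $m$. Counting block $n$ as well, we get $d(x,\hat x)\leq(2M+1)k$. Hence
\begin{equation}\label{e:close}
U^i(x)\leq U^i(\hat x)+(2M+1)\eta .
\end{equation}

\textbf{Part 3}: the gain of player $i$. On $D_n$ and for $n<m<L$, both $\hat h_m$ and the sequence $\pi$ chosen in (iii) are $\cF_{mk}$-measurable. Taking $a=b_m$ in \eqref{e:w}, we see that $\E_m[w^i(\hat h_{m+1})]\leq w^i(\hat h_m)$. Therefore, on $D_n$,
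\begin{align*}
\E_{n+1}[U^i(\hat x)]&\leq w^i(\hat h_{n+1})\\
&\leq w^i(h^*_{n+1})+\Delta^i(h^*_n)\\
&\leq\E_{n+1}[U^i(x^*)]+\Delta^i(h^*_n).
\end{align*}
Here the second inequality follows from (ii) and the definition of $\Delta^i$, and the third from \eqref{e:sub}. Combining this with \eqref{e:close} and \eqref{e:Delta}, we conclude that
\begin{align*}
\E[U^i(x)]-\E[U^i(x^*)]&=\sum_{n<L}\E\left[\big(U^i(x)-U^i(x^*)\big)1_{D_n}\right]\\
&\leq(2M+1)\eta+\sum_{n<L}\E\left[\Delta^i(h^*_n)1_{D_n}\right]\\
&\leq(4M+1)\eta .\qedhere
\end{align*}
\end{proof}

\section{Stopping games without pure approximate equilibria}\label{s:lower}

This section describes the limits of Theorem~\ref{t:main}. Its main result, Theorem~\ref{t:lower}, shows that $\kappa(N)$ gives the right order of the error. All games here are stopping games with a trivial filtration, and $\delta>0$ is fixed.

\subsection{The factor $\kappa(N)$ is necessary}

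\begin{theorem}\label{t:lower}
Let $r$ and $T$ be integers with $1\leq r<\kappa(N)$ and $T\geq3r$. There is an $N$-player stopping game with horizon $T$ that is $\delta$-Lipschitz in time and has no pure $\eps$-Nash equilibrium for any $\eps<r\delta/2$.
\end{theorem}

We use payoffs of the form
\begin{equation}\label{e:U}
U^i(t_1,\dotsc,t_N)=\delta\left(\frac{T-t_i}{2}+(t_i-c_i)^+\right).
\end{equation}
Here $c_i\in\{0,\dotsc,T\}$ is a function of $(t_j)_{j\neq i}$ such that, for each $t<T$, whether $c_i\leq t$ is determined by the stops made up to and including date $t$. So player $i$ earns $\delta/2$ per date once she has stopped. While she waits, she earns nothing before $c_i$, and $\delta$ per date from $c_i$ on.

\begin{lemma}\label{l:lower}
Let $r\geq1$, $T\geq3r$ and $\eps<r\delta/2$. In the outcome of a pure $\eps$-Nash equilibrium for \eqref{e:U}, every player $i$ satisfies
\[
\text{either}\qquad t_i<\min(r,c_i)\qquad\text{or}\qquad c_i\leq T-r<t_i .
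\]
\end{lemma}

\begin{proof}
Stopping at date $0$ guarantees $\delta T/2$. Suppose first that $t_i\leq T-r$. If $c_i\leq t_i$, then by waiting until $T$ player $i$ leaves $c_i$ unchanged and gains $\delta(T-t_i)/2>\eps$. Hence $t_i<c_i$. Her payoff is then $\delta(T-t_i)/2$, so $\delta t_i/2\leq\eps$ and $t_i<r$.

Now suppose that $t_i>T-r$. If also $c_i>T-r$, then her payoff is less than $r\delta$, and stopping at date $0$ gains more than $r\delta/2$. Hence $c_i\leq T-r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take a cover system with no complete schedule of length $r$. Let $c_i$ be the first $t<T$ such that $\{j:t_j\leq t\}$ covers $i$, and let $c_i=T$ if there is none. Then \eqref{e:U} is of the form in Remark~\ref{r:ex}(b), so the game is $\delta$-Lipschitz in time.

Suppose that it has a pure $\eps$-Nash equilibrium, and put $B_q:=\{i:t_i=q-1\}$ for $q=1,\dotsc,r$. By Lemma~\ref{l:lower}, no member of $B_q$ is covered by $B_1\cup\dotsb\cup B_q$, so these sets form a schedule. By the same lemma, nobody stops at the dates $r,\dotsc,T-r$, and every player outside the schedule is covered by date $T-r$. Thus the schedule is complete, a contradiction.
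\end{proof}

\begin{remark}
In this proof $c_i$ is obtained from the $t_j$ and constants by taking minima and maxima. So the game also satisfies Remark~\ref{r:ex}(a), with $3\delta/2$ in place of $\delta$.
\end{remark}

\subsection{Payoffs that are Lipschitz only in the player's own date}

\begin{proposition}\label{p:own}
For all sufficiently large $N$, there is an $N$-player stopping game in which each $U^i$ is $\delta$-Lipschitz in $t_i$, and which has no pure $\eps$-Nash equilibrium for $\eps=\delta N/(5\log_2N)$.
\end{proposition}

\begin{proof}
We use a random set mapping, in the spirit of Erd\H os and Hajnal \cite{EH}. Given a map $F$ from the non-empty subsets of $I$ to $I$, call $Y\subset I$ \emph{free} if $F(C)\notin Y\setminus C$ for every non-empty $C\subset Y$. Subsets of free sets are free. Let $m:=\lceil2\log_2N\rceil$. If the values of $F$ are independent and uniform, then a fixed set of size $m$ is free with probability at most $(1-1/N)^{2^{m-1}-1}$. For large $N$ this is less than $N^{-m}$. So we can fix $F$ such that every free set has fewer than $m$ members.

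Say that $C\subset I\setminus\{i\}$ \emph{excuses} $i$ if $C$ is not free, or if $C\neq\emptyset$ and $F(C)=i$. A free set excuses at most one player, and the empty set excuses nobody. If $B$ is not free, then some $j\in B$ is excused by $B\setminus\{j\}$. Indeed, either some $B\setminus\{j\}$ is not free, or $B$ is a minimal non-free set, in which case $F(B\setminus\{j\})=j$ for some $j\in B$.

Let $r:=\lceil N/m\rceil-1$ and $T:=3r$. In \eqref{e:U}, let $c_i$ be the first $t<T$ such that $\{j\neq i:t_j=t\}$ excuses $i$, and let $c_i=T$ if there is none. Then $U^i$ is $\delta$-Lipschitz in $t_i$, and $\eps<r\delta/2$ for large $N$. Consider the outcome of a pure $\eps$-Nash equilibrium. By Lemma~\ref{l:lower}, each of the $r$ sets $\{j:t_j=t\}$, $t<r$, is free, and every player belongs to one of them or is excused by one of them. Hence $N\leq r(m-1)+r=rm<N$, which is absurd.
\end{proof}

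\subsection{Subgame perfection}
A profile is a \emph{subgame-perfect $\eps$-equilibrium} if it is an $\eps$-Nash equilibrium of the game that continues from any given history.

\begin{proposition}\label{p:spe}
For every odd $N\geq3$, there is an $N$-player stopping game that is $\delta$-Lipschitz in time and has no pure subgame-perfect $\eps$-equilibrium for $\eps=(N-1)\delta/48$.
\end{proposition}

\begin{proof}
Write $N=2m+1$, so that $\eps=m\delta/24$. The players are $m$ pairs $(\alpha_n,\beta_n)$ and a referee $R$. Put $K:=8m\eps$, and choose an integer $G>m$ with $\delta G/2>K+m\delta$. Let $s_n:=nG$ and $T:=(m+2)G$. Set $z_n:=1$ if exactly one member of pair $n$ has stopping date $s_n$, and $z_n:=-1$ otherwise. With $p:=\min\{1,(T-t_R)/G\}$, define
\begin{gather*}
U^{\alpha_n}:=Kp-\frac\delta2(s_n-t_{\alpha_n})^+,\qquad
U^{\beta_n}:=-Kp-\frac\delta2(s_n-t_{\beta_n})^+,\\
U^R:=\frac\delta6\,p\sum_{n=1}^mz_n-\frac\delta2(s_{m+1}-t_R)^+ .
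\end{gather*}
The sign $z_n$ depends on the path only at the dates $s_n-1$ and $s_n$. So changing the path at $d$ dates changes $\sum_nz_n$ by at most $2d$. It changes each stopping date by at most $d$, and $p$ by at most $d/G$. Hence the game is $\delta$-Lipschitz in time.

Suppose that a pure subgame-perfect $\eps$-equilibrium is given, and let $p(h)$ be the value of $p$ when it is played from the history $h$. For $1\leq n\leq m$, neither the referee nor a member of a pair later than $n$ ever chooses to stop at a date $t\leq s_n$, whatever the history. Such a stop would cost at least $\delta G/2$, and waiting until $T$ would be better by more than $\eps$.

Call a history \emph{$n$-clean} if it ends with date $s_n$, and the referee and all pairs later than $n$ have not yet stopped. The empty history is $0$-clean. From an $(n-1)$-clean history $h$, player $\alpha_n$ can wait until $s_n$, then act so that $z_n=1$, and then return to her strategy. This is possible because the action of $\beta_n$ at $s_n$ is determined by the earlier play. The deviation leads to an $n$-clean history $h'$ and pays $Kp(h')$, whereas conforming pays at most $Kp(h)$. Thus $p(h')\leq p(h)+\eps/K$.

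Iterating, we find an $m$-clean history $h^+$ with all $z_n=1$ and $p(h^+)\leq p(\emptyset)+1/8$. Using the players $\beta_n$ in the same way, we find an $m$-clean history $h^-$ with all $z_n=-1$ and $p(h^-)\geq p(\emptyset)-1/8$. So $p(h^+)-p(h^-)\leq1/4$. However, at $h^+$ the referee can secure $m\delta/6=4\eps$ by stopping at $s_{m+1}$, which forces $p(h^+)\geq3/4$. At $h^-$ she can secure $0$ by waiting until $T$, which forces $p(h^-)\leq1/4$. This is a contradiction.
\end{proof}

\section{Comparison with the results in \texorpdfstring{\cite{Z1,Z2,Z3}}{earlier work}}\label{s:comp}

The exact pure equilibrium of \cite{Z1} relies on one player acting first at each date. Sequential moves can be imitated in a simultaneous stopping game. Allow player $i$ to stop only at dates congruent to $i$ modulo $N$, solve this game by backward induction, and treat a stop out of turn as if it had been made at the player's next turn (or at $T$). This gives an error of at most $(N-1)\delta$, and it uses only that $U^i$ is $\delta$-Lipschitz in $t_i$. By Proposition~\ref{p:own}, under that hypothesis alone no construction can improve on it in the worst case by more than a logarithmic factor. Regularity in all the stopping dates together is what allows the improvement from $N$ to $\log^2N$.

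In continuous time the interval between two decisions can be chosen after $N$ and $\eps$, so the number of players does not restrict the conclusions of \cite{Z2,Z3}. On a fixed grid it does. Divide a unit time interval into $T$ periods, and consider stopping games with running payoff rates in $[0,1]$, so that $\delta=1/T$. As $T\to\infty$, taking turns gives pure equilibria with vanishing error when $N=o(T)$. Theorem~\ref{t:main} gives them whenever
\[
\log N=o(\sqrt T).
\]
In the other direction, let $N\geq2^{T/2}$ with $T$ large. Then Theorems~\ref{t:kappa} and~\ref{t:lower}, with $r=\lfloor T/3\rfloor$, give such a game with no pure $\frac17$-Nash equilibrium.

The suggestion of \cite{Z1} is therefore correct, as far as the existence of pure approximate Nash equilibria is concerned, for populations much larger than any power of the number of dates. It can fail for exponentially large ones. Locating the transition amounts to finding the order of $\kappa(N)$ between $\log N$ and $\log^2N$, which we leave open.

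\end{document}
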